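# Optimal Simultaneous Inference for the Amount of LLM-Written Text

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark can show that a language model contributed to a document, but readers usually want to know how much of a chosen passage the model wrote. We determine how much can be certified by bounds that hold for all selections at once. For every stationary ergodic law of the watermark evidence and the reader's selection, the limit is the value of a coupling problem, which we call the *certification capacity*. A valid procedure cannot exceed it with more than its nominal error probability, even if designed for that law. A single procedure attains it for all such laws, with finite-sample coverage, near-linear running time and no working model. An asymptotically uniformly most powerful simultaneous procedure therefore exists. The theory covers both the tokens that carry a signal and the larger set of tokens lying in verbatim spans of model output. For homogeneous watermarks with context length $k$, we show that if signal counts must leave a fraction $b$ of the text uncertified, authorship counts need leave only $b^{k+1}$. We also obtain nearly matching finite-length bounds and a sharp context length for certifying an entire text.

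*Keywords:* Closed testing; ergodic processes; optimality; simultaneous confidence bounds; text watermarking.

## 1 Introduction

Text watermarks give a verifier one test statistic per token. He, Zhao, Sun and Xia (2026) convert these statistics into lower confidence bounds on the watermarked share of any selection that a reader makes. In their case study, structure-adaptive closed testing (SACT) certifies 36.1% of three passages in which 97.5% of the tokens carry the watermark. They leave open how tight such bounds can be and when sequential structure helps. Two issues stand in the way of an answer.

First, it is unclear whether a best procedure exists. Every admissible simultaneous bound comes from closed testing (Goeman, Hemerik and Solari, 2021), but this does not say which local tests to use. Different tests favor different signal patterns and different selections. One might expect a procedure tailored to the language model, the editor and the reader to beat every general-purpose method.

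Second, the number of signals is only a proxy for the amount of model-written text. A token that the model was certain to produce carries no evidence of its own. However, it enters the seeds of the following tokens, and their signals survive only if it is unchanged. Counting signals discards this information.

We resolve both issues under the null model of He et al. We characterize the largest certifiable count, for signals and for authorship, and construct one procedure that attains it.

### 1.1 Contributions

1. *An exact limit and a universally optimal procedure.* Theorem 1 identifies the first-order limit of simultaneous inference for documents assembled from stationary ergodic passages. The signals may be arbitrarily dependent, and the reader may use information that the verifier lacks. A small linear program attains the limit without knowing or fitting a model.

2. *Closed forms and separations.* Theorem 2 evaluates the limit for watermarks that act token by token. It shows when token order helps and what simultaneity costs. Proposition 1 shows that neither sign-based calibration nor reference families of subexponential size can reach the limit in general.

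3. *Finite-length authorship bounds.* Theorem 3 bounds the uncertified part of a text from above and below, for independent pivots with any common nondecreasing density. Corollary 1 gives the exact exponent of this shortfall and the context length at which it vanishes.

### 1.2 Related work

**Watermark proportions.** Li et al. (2025), Chai and Wang (2026) and Ye (2026) study the proportion of signal-carrying positions. Li et al. note that one edit affects $k+1$ statistics, so this proportion differs from the share of generated tokens. Wei et al. (2026) test local proportions with false discovery rate control. The closest converse results are those of Chen (2026), who finds exact worst-case limits for counting matches under particular request protocols. Our converse also compares indistinguishable histories. It applies separately to every ergodic law and selection, and also covers authorship.

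**Power of simultaneous bounds.** For independent $p$-values, the identifiable part of the nonnull proportion is well understood (Genovese and Wasserman, 2004; Meinshausen and Rice, 2006; Patra and Sen, 2016). Goeman et al. (2019) analyze the large-sample behavior of closed testing with Simes tests. Under hidden Markov models, Sun and Cai (2009) identify the optimal ranking, Perrot-Dockès et al. (2023) give model-based post hoc bounds, and Zhao and Sun (2025) control the false discovery rate under misspecification. We know of no earlier procedure proved to be asymptotically optimal among all simultaneous bounds for general dependent data and general selections.

**Techniques.** Universal tests based on pattern frequencies go back to Hoeffding (1965), and Ryabko and Ryabko (2010) use them for ergodic processes. Optimization over stationary couplings underlies Ornstein's (1973) distance. Barni and Tondi (2016) use optimal transport to describe what an adversary can disguise. Our finite-length bound applies the mixture-proportion idea of Storey (2002) and Blanchard, Lee and Scott (2010) to whole seeding windows.

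Section 2 defines the capacity and states the main theorem. Section 3 applies it to watermarks, Section 4 constructs the optimal procedure, and Section 5 concludes. Proofs are in Appendix A.

## 2 Watermark Certification: Questions and Framework

### 2.1 Signal counts and authorship counts

At each position $j\in[n]$, the verifier observes a pivot $Y_j\in(0,1)$, scaled to be uniform under the null. Discrete pivots are randomized for this purpose. The verifier also observes a covariate $X_j$ in a finite set $\mathcal X$, such as the token, a rounded entropy estimate or a constant.

The hidden label $\xi_j$ equals one if token $j$ was kept from a watermarked generation step and its $k$ predecessors match the seeding context of that step. Otherwise $\xi_j=0$. A position discarded because its context repeats receives $\xi_j=0$ and a fresh uniform pivot.

**Assumption 1 (Conditional null pivots).** Given $X$, $\xi$ and the pivots with $\xi_j=1$, the pivots with $\xi_j=0$ are independent and uniform on $(0,1)$.

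For constant $X$, this is the assumption of He et al. It places no restriction on the signals.

Fix $w\ge1$. Call position $j$ *covered* if $\xi_i=1$ for some $i\in\{j,\dots,j+w-1\}\cap[n]$, and put

$$c_w(R)=|\{j\in R: j\text{ is covered}\}|,\qquad R\subseteq[n].$$

Then $c_1$ is the *signal count* studied by He et al. We call $c_{k+1}$ the *authorship count*. Each token that it counts lies in a span of $k+1$ tokens reproducing a generation step verbatim. If watermarking starts after the first $k$ tokens of each response, the model wrote that whole span. This interpretation does not apply when users supply the seeding contexts, as in word-by-word autocompletion.

A *procedure* computes numbers $L(R)$, $R\subseteq[n]$, from $(X,Y)$ and possibly independent randomness. It is *valid* at level $\alpha$ if, under every law satisfying Assumption 1,

$$\Pr\{L(R)\le c_w(R)\text{ for all }R\subseteq[n]\}\ge1-\alpha. \tag{1}$$

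### 2.2 The certification capacity

To discuss power, we identify a selection $R$ with its indicators $R_j\in\{0,1\}$. A *source* $Q$ is a stationary ergodic law of $(X_j,Y_j,R_j)_{j\in\mathbb Z}$. The selection may depend on the evidence, on private knowledge of the text's history, or on chance.

An *explanation* of $Q$ is a stationary law of $(X,Y,R,\xi)$ such that $(X,Y,R)$ has law $Q$ and $(X,Y,\xi)$ satisfies Assumption 1. The labeling $\xi\equiv1$ always gives an explanation. The *certification capacity* is

$$C_w(Q)=\inf_{\text{explanations of }Q}\ \mathbb E\big[R_0\max(\xi_0,\dots,\xi_{w-1})\big]. \tag{2}$$

We call the expectation in (2) the *cost* of the explanation. Assumption 1 does not condition on $R$, so an explanation may align its null positions with the selection. This reflects the requirement in (1) that all selections be covered at once.

### 2.3 An asymptotically uniformly most powerful procedure

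**Theorem 1 (The capacity is the exact limit).** *Fix $w$, $\mathcal X$ and $\alpha\in(0,1)$. There is a procedure $L^*$, valid for every $n$ and computable in time $n(\log n)^{O(1)}$ per query, with the following property.*

*Fix any finite collection of sources. For each $n$, form $(X,Y,R)$ by concatenating $o(n/\log^3n)$ independent passages. Passage $i$ has deterministic length $n_i$ and is drawn from a source $Q_i$ in the collection. Put $\Gamma_n=\sum_i n_iC_w(Q_i)$. Then:*

*(i) $L^*(R)=\Gamma_n+o_P(n)$.*

*(ii) For every sequence of valid procedures $L$ and every $\varepsilon>0$,*

$$\limsup_{n\to\infty}\Pr\{L(R)>\Gamma_n+\varepsilon n\}\le\alpha .$$

The competitor in (ii) may know the sources and the passage boundaries, while $L^*$ knows neither. Even so, it exceeds $L^*(R)+\varepsilon n$ with probability at most $\alpha+o(1)$. This allowance is necessary, because a valid procedure may ignore the data and report $|R|$ with probability $\alpha$.

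Unions of whole passages correspond to sources with $R\equiv1$ or $R\equiv0$. Thresholds on raw pivots, moving averages or stationary posterior scores also define sources.

## 3 Application to Token-by-Token Watermarks

### 3.1 The capacity in closed form

Call a source *monotone* if there is a stationary process $(X_j,h_j)$ such that, given this process, the pivots are independent with nondecreasing densities $h_j$. Null positions have $h_j\equiv1$, and the strengths $h_j$ may be arbitrarily dependent. Write $b_j=h_j(0+)$.

Under Gumbel–max sampling with fresh seeds, a token generated with probability $p$ has a $\mathrm{Beta}(1/p,1)$ pivot, so $b_j=\mathbf 1\{p=1\}$. In the usual model for a green-list watermark, which raises the probability of a green token from $g_0$ to $g_1$, we have $b_j=(1-g_1)/(1-g_0)$.

**Theorem 2 (Capacity of monotone sources).** *For a monotone source, let*

$$\rho=\Pr(R_0=1\mid X,Y),\qquad \lambda_w=\mathbb E\Big[\prod_{i=0}^{w-1}\frac{b_i}{h_i(Y_i)}\,\Big|\,X,Y\Big].$$

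*Then*

$$\mathbb E(\rho-\lambda_w)_+\le C_w(Q)\le\mathbb E[\rho(1-\lambda_w)]. \tag{3}$$

*The two bounds coincide when $R_0$ is a function of $(X,Y)$. In particular, for $R\equiv1$,*

$$C_w(Q)=1-\mathbb E[b_0b_1\cdots b_{w-1}]. \tag{4}$$

*If $w=1$ and the vectors $(X_j,h_j,Y_j,R_j)$ are i.i.d., the lower bound in (3) is an equality.*

**Document-wide signal counts.** The limit $1-\mathbb Eb_0$ depends only on the law of one pivot. Token order therefore gives no first-order gain for this target. This agrees with the small document-wide gain, from 14.8% to 15.9%, that He et al. obtain from structural weighting.

**Authorship counts.** Here order is essential. For i.i.d. strengths with $\mathbb Eb_0=b$, the uncertifiable fraction falls from $b$ to $b^{k+1}$. For example, take a green list with $g_0=1/2$, $g_1=3/4$ and $k=4$. The limit for signal counts in a fully generated text is 50%, and the limit for authorship is 96.9%.

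**Interactive selection.** If every signal has $b_j=0$, then $\lambda_1$ is the local index of significance of Sun and Cai (2009). For selections determined by the evidence, $L^*$ then certifies the posterior expected count under the true model. Simultaneity has a first-order cost only when the selection uses something beyond $(X,Y)$. In the i.i.d. case with $w=1$, that cost is exactly $\mathbb E[\min(\rho,\lambda_1)-\rho\lambda_1]$ per token.

### 3.2 Limits of sign calibration and reference families

SACT calibrates its tests from signs alone and evaluates its bounds through a reference family. A reference family consists of sets $S_i$ and bounds $d_i$, computed from $(X,Y)$, such that $d_i\le c_1(S_i)$ for all $i$ with probability at least $1-\alpha$. It reports $\max_i(d_i-|S_i\setminus R|)_+$ (Blanchard, Neuvial and Roquain, 2020). Each of these devices can lose a constant fraction of the document.

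**Proposition 1 (Two separations).** *Let $w=1$ and $\varepsilon>0$.*

*(a) Suppose that $L$, like SACT, satisfies (1) whenever the signs of $Y_j-1/2$ at null positions are independent and fair given the labels, covariates, magnitudes $|Y_j-1/2|$ and signal pivots. For every monotone source, with probability at least $1-\alpha-o(1)$,*

$$L([n])\le n\{2\Pr(Y_0>1/2)-1+\varepsilon\}.$$

*(b) There is a monotone source with $C_1(Q)\ge1/40$ on which every reference family of $e^{o(n)}$ sets certifies at most $\varepsilon n$ tokens of $R$, with probability at least $1-\alpha-o(1)$.*

He et al. fit the model $-\log Y_j\sim\mathrm{Gamma}(\nu,1)$ with $\nu=0.57$. Under this fit, the ceiling in (a) is 0.447 per signal, or about 900 of their 2,008 signals. SACT certifies 869, so better sign-based local tests could recover little of the gap.

### 3.3 Authorship at finite length

When $b_j=0$, Equation (4) says that the uncertified fraction vanishes, but it does not give a rate. We now determine the rate using a simpler procedure.

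Let $U$ be the uniform law on $(0,1)^w$. Assume $n\ge\max(6,w)$, and set $n'=n-w+1$, $B=\lceil4w\log n\rceil$ and $K=(w+1)B$. Let $\mathcal A$ consist of the regions of positive volume of the form

$$\Big\{y\in(0,1)^w:\sum_i g(y_i)\le z\Big\}.$$

Here $z$ is an integer in $[-K,K]$, and $g:(0,1)\to\{-K,\dots,K,\infty\}$ is nondecreasing and right-continuous, with jumps only at multiples of $1/(100nwK)$. Counting jump locations gives $\log|\mathcal A|=O(w^2\log^2n)$.

For an interval $J\subseteq[n']$, let $N_J(A)$ count the $j\in J$ whose window $(Y_j,\dots,Y_{j+w-1})$ lies in $A$. The window of an uncovered token falls in $A$ with probability $U(A)$, so a small count limits the number of such tokens. With $\Lambda=w\log(n^2|\mathcal A|/\alpha)$, define the *window bound*

$$L^{\rm win}(R)=\max_J\big(|R\cap J|-u(J)\big)_+,\qquad u(J)=\min_{A\in\mathcal A}\frac{\big(\sqrt{N_J(A)+\Lambda/2}+\sqrt{\Lambda/2}\big)^2}{U(A)}. \tag{5}$$

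For any procedure, call $D=n'-L([n'])$ its *shortfall*.

**Theorem 3 (Finite-length optimality).** *The window bound is valid. Suppose that $X$ is constant and the pivots are i.i.d. with a nondecreasing density $h$. Let $\mu$ be the law of a window, and define*

$$\varphi(t)=\inf_{A:\,U(A)>0}\frac{\mu(A)+1/t}{U(A)},$$

*where $A$ ranges over Borel sets.*

*(a) The window bound satisfies $\mathbb ED\le76\,n\,\varphi(n/\Lambda)$.*

*(b) Let $m=\lfloor n/w\rfloor$ and $0<\beta\le1/2$. Every valid procedure satisfies*

$$\Pr\{D\ge\beta m\varphi(m)/2\}\ge1-\alpha-\beta-e^{-\beta m\varphi(m)/8}.$$

Since $\varphi(t)$ is nonincreasing and $t\varphi(t)$ is nondecreasing, the two bounds on $D$ differ by a factor polynomial in $w$ and $\log(n/\alpha)$ for fixed $\beta$. The window bound does not use $h$.

**Corollary 1 (Exact rates and a sharp context length).**

*(a) Under the Gamma model with $0<\nu<1$ and fixed $w$, both bounds on $D$ in Theorem 3 have order $n(\log n)^{-w(1-\nu)}$.*

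*(b) Suppose $w/\log n\to\kappa\in(0,\infty)$ and $\psi(\theta)=\log\int_0^1h^{-\theta}$ is finite for some $\theta>0$. Put*

$$\gamma=\sup_{\theta\ge0}\frac{\theta-\kappa\psi(\theta)}{1+\theta},\qquad \Delta=-\int_0^1\log h .$$

*The window bound has $\mathbb ED\le n^{\gamma+o(1)}$. If $\kappa\Delta<1$, then $\gamma>0$ and every valid procedure has $D\ge n^{\gamma-o(1)}$ with probability at least $1-\alpha-o(1)$. If $\kappa\Delta>1$, a valid procedure that uses $h$ has $D=0$ with probability tending to one.*

For illustration, take i.i.d. Gamma pivots with $\nu=0.57$ and $w=5$. The region $A=\{-\sum_i\log y_i\ge7\}$ has $U(A)=0.173$ and $\mu(A)=0.0247$. For this region alone and one prespecified passage, we may use $\Lambda=5\log20$ at level 0.05. At the expected value of $N_J(A)$, Equation (5) certifies the authorship of about 69% of a 2,000-token passage. The figure tends to 86% as the passage grows, compared with the ceiling of 45% in Proposition 1(a). These are calculations under the fitted model, not a reanalysis of the case study.

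## 4 Methodological and Theoretical Foundations

### 4.1 A linear program over pattern frequencies

We construct $L^*$ by solving an empirical version of (2). For an integer $r\ge w$, a *pattern* records, at offsets $-r,\dots,r$, the covariate, the first $r$ binary digits of the pivot, the selection indicator and the label. There are $M=(2^{r+2}|\mathcal X|)^{2r+1}$ patterns. Take the largest $r\ge w$ with $M\le\sqrt{\log n}$, or $r=w$ if there is none. Set

$$\ell=\max\{\lceil\log^3n\rceil,\,2r+1\},\qquad \eta=(2r+1)\sqrt{\frac{\log(2Mn^2/\alpha)}{2\ell}},$$

and round $\eta$ up to a multiple of $1/\ell$. As $n\to\infty$, we have $r\to\infty$ and $M\eta\to0$.

Divide the document into consecutive segments of length $\ell$, ignoring any remainder, and read each segment cyclically. Given a query $R$, let $V$ be the minimum of $\mathbb E_p[R_0\max(\xi_0,\dots,\xi_{w-1})]$ over probability distributions $p$ on patterns satisfying three constraints.

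1. *Agreement.* After the labels are summed out, $p$ is the empirical pattern distribution of the segment.
2. *Shift consistency.* The first $2r$ offsets have the same distribution as the last $2r$.
3. *Null balance.* After the selection indicators are summed out, $|p(v)-\bar p(v)|\le\eta$ for every pattern $v$ with $\xi_0=0$. Here $\bar p(v)$ averages $p$ over the $2^r$ possible digit strings at offset zero, with the rest of $v$ fixed.

The program is feasible, since all labels can be set to one. Define

$$L^*(R)=\sum_{\text{segments}}(\ell V-w)_+ . \tag{6}$$

Each program has size polynomial in $\log n$, which gives the running time in Theorem 1.

### 4.2 Simultaneous validity

**Proposition 2 (Finite-sample coverage).** *The procedure $L^*$ is valid at level $\alpha/n$.*

Null balance does not involve $R$. It can be viewed as a local test of a candidate labeling, and closed testing would minimize $c_w(R)$ over the labelings that pass. The program relaxes this minimization by keeping only pattern frequencies. Theorem 1 shows that the relaxation loses nothing to first order.

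### 4.3 The role of ergodicity

Some restriction on the data is needed for a best procedure to exist. Take $w=1$, choose integers $q>q_0$ with $2^{-q_0}\le\alpha$, and split $[n]$ into $q$ equal groups. For $a\in\{0,1\}^q$, let $P_a$ be the uniform law of the pivots conditioned on group $i$ having parity $a_i$ for its number of pivots above $1/2$.

Report $L([n])=n(1-q_0/q)$ when the parities equal $a$, and report zero in all other cases. This procedure is valid, because an overstatement requires at least $q_0$ groups containing a null position, and their parities are independent and fair. Under $P_a$, it always certifies this count. However, the laws $P_a$ average to the global null. Any single valid procedure therefore gives a positive bound with probability at most $\alpha$ under one of them.

## 5 Conclusion

The certification capacity is the exact first-order limit of simultaneous watermark inference for ergodic passages, and one procedure attains it for all sources and selections. The limit for authorship can be much higher than the limit for signal counts, with the same watermark and the same pivots.

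The results have three limitations. The pattern length of $L^*$ grows very slowly, and we prove no rate for it, so window bounds are the practical choice for short documents. The finite-length converse assumes i.i.d. pivots. Finally, optimality is relative to Assumption 1, which idealizes editing and repeated contexts and allows arbitrary signal laws. A verifier willing to assume more about the signals may certify more.

## References

Barni, M. and Tondi, B. (2016). Source distinguishability under distortion-limited attack: an optimal transport perspective. *IEEE Trans. Inf. Forensics Secur.* 11.

Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *J. Mach. Learn. Res.* 11.

Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.* 48.

Cerf, R. and Petit, P. (2011). A short proof of Cramér's theorem in ℝ. *Amer. Math. Monthly* 118.

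Chai, S. and Wang, Q. (2026). Sample complexities of estimating Gumbel–max watermark proportions with and without reduction to pivotal statistics. arXiv:2607.00224.

Chen, G. (2026). Detecting is not counting: CountScan and the limits of certifying watermark matches. arXiv:2611.07888.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* 32.

Goeman, J., Hemerik, J. and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. *Ann. Statist.* 49.

Goeman, J., Meijer, R., Krebs, T. and Solari, A. (2019). Simultaneous control of all false discovery proportions in large-scale multiple hypothesis testing. *Biometrika* 106.

He, J., Zhao, Z., Sun, W. and Xia, X. (2026). Simultaneous inference for watermark proportions in LLM-generated text. arXiv:2611.32674.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36.

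Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24.

Li, X., Wen, G., He, W., Wu, J., Long, Q. and Su, W. (2025). Optimal estimation of watermark proportions in hybrid AI-human texts. arXiv:2506.22343.

Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* 34.

Ornstein, D. (1973). An application of ergodic theory to probability theory. *Ann. Probab.* 1.

Patra, R. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. B* 78.

Perrot-Dockès, M., Blanchard, G., Neuvial, P. and Roquain, E. (2023). Selective inference for false discovery proportion in a hidden Markov model. *TEST* 32.

Ryabko, D. and Ryabko, B. (2010). Nonparametric statistical inference for ergodic processes. *IEEE Trans. Inf. Theory* 56.

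Storey, J. (2002). A direct approach to false discovery rates. *J. R. Stat. Soc. B* 64.

Sun, W. and Cai, T. (2009). Large-scale multiple testing under dependence. *J. R. Stat. Soc. B* 71.

Wei, Z., Bao, Y., Ren, H. and Chen, Z. (2026). FissionGuard: testing local watermark proportions with FDR control. arXiv:2610.11625.

Ye, K. (2026). Prevalence bounds for edited watermarked text: power envelopes and calibration sensitivity. arXiv:2611.17035.

Zhao, Z. and Sun, W. (2025). False discovery rate control for structured multiple testing: asymmetric rules and conformal q-values. *J. Amer. Statist. Assoc.* 120.

---

# Supplementary Material

## A Proofs

We first prove validity and the capacity theorem. We then evaluate the capacity and establish the finite-length bounds.

### A.1 Validity and optimality of the linear program

**Proof of Proposition 2.** Condition on $X$, $\xi$ and the signal pivots. Fix a segment, and let $p$ be its empirical pattern distribution under the true labels. For every $R$, this distribution satisfies agreement and shift consistency.

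Fix a pattern $v$ as in the null-balance constraint. The quantity $\ell\{p(v)-\bar p(v)\}$ is a sum over positions $j$ in the segment. The $j$th term is zero unless the pattern at $j$ agrees with $v$ apart from the digits of $Y_j$. In that case $j$ is null, and the term is

$$\mathbf 1\{\text{the digits of }Y_j\text{ match }v\}-2^{-r}.$$

The $2r+1$ positions in a pattern are distinct, so each term has mean zero. Changing one null pivot alters at most $2r+1$ terms, each by at most one. McDiarmid's inequality gives

$$\Pr\{|p(v)-\bar p(v)|>\eta\}\le2\exp\{-2\ell\eta^2/(2r+1)^2\}\le\frac{\alpha}{Mn^2}.$$

A union bound over patterns and segments shows that, with probability at least $1-\alpha/n$, the true distribution is feasible in every segment for every $R$.

Cyclic reading changes the coverage status of fewer than $w$ positions in a segment. On the preceding event, $\ell V-w$ is therefore at most the number of covered positions of $R$ in that segment. Summing over segments proves the claim. ∎

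A *cylinder* is an event that fixes finitely many covariates, selection indicators, labels and binary digits of pivots. Let $\mathcal G$ be the countable set of indicators of cylinders that do not involve $R$. For $g\in\mathcal G$, let $\bar g$ be obtained by integrating $Y_0$ out against the uniform law, and put $Z_g=(1-\xi_0)(g-\bar g)$.

**Lemma 1 (Local form of the null model).** *A stationary law satisfies Assumption 1 if and only if $\mathbb EZ_g=0$ for every $g\in\mathcal G$.*

*Proof.* Necessity follows by conditioning on all coordinates of $(X,Y,\xi)$ other than $Y_0$.

For sufficiency, consider the operation that replaces $Y_0$ by a fresh uniform variable when $\xi_0=0$. It changes the expectation of $g$ by $-\mathbb EZ_g=0$. Cylinders determine the law, so the operation preserves the law of $(X,Y,\xi)$. By stationarity, the same holds at every position.

Apply the operation successively at all positions in a finite interval. This leaves $X$, $\xi$ and the signal pivots unchanged, and makes the null pivots in that interval conditionally independent and uniform. Since the interval is arbitrary, Assumption 1 holds. ∎

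**Lemma 2 (Ergodic explanations).** *The infimum in (2) is unchanged if it is restricted to ergodic explanations.*

*Proof.* Take any explanation and its ergodic decomposition. Since $Q$ is ergodic, almost every component has $(X,Y,R)$-marginal $Q$.

Fix $g\in\mathcal G$. Given $X$, $\xi$ and the signal pivots, the shifts of $Z_g$ are bounded and centered, and any two that are far enough apart are independent. Their averages therefore converge to zero in $L^2$. By the ergodic theorem, almost every component has $\mathbb EZ_g=0$.

Since $\mathcal G$ is countable, Lemma 1 shows that almost every component is an explanation. The costs of the components average to the original cost, so some such component has no greater cost. ∎

**Lemma 3 (Limits of feasible solutions).** *Let $V_n$ be the value of the program for a segment drawn from a source $Q$. Then $\mathbb E\{C_w(Q)-V_n\}_+\to0$.*

*Proof.* Realize the segments as initial stretches of one sample from $Q$. By the ergodic theorem, almost surely the empirical frequency of every cylinder in $(X,Y,R)$ converges to its $Q$-probability. Cyclic reading affects only a bounded number of terms for each cylinder. Fix a realization with this property.

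Let $p_n$ be an optimal solution, and pass to a subsequence along which $V_n$ tends to its lower limit. Since $r\to\infty$, each cylinder has a well-defined $p_n$-probability for large $n$. By diagonal extraction, we may assume that all these probabilities converge.

The limits are consistent, so Kolmogorov's theorem gives a law $p_\infty$ of the covariates, digits, selections and labels. Shift consistency makes it stationary. Agreement shows that its marginal without the labels is $Q$, with pivots represented by their digits.

For $g\in\mathcal G$ and large $n$, symmetry of averaging over the digits at offset zero gives

$$|\mathbb E_{p_n}Z_g|=\Big|\sum_{v:\,\xi_0=0}g(v)\{p_n(v)-\bar p_n(v)\}\Big|\le M\eta\to0 .$$

By Lemma 1, $p_\infty$ is an explanation. Its cost is $\liminf V_n$, because the cost depends on finitely many discrete coordinates. Hence $\liminf V_n\ge C_w(Q)$ almost surely, and bounded convergence completes the proof. ∎

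**Proof of Theorem 1.** Validity is Proposition 2. Let $s=o(n/\log^3n)$ be the number of passages.

*Step 1: The procedure reaches the capacity.* At most $(s+1)\ell=o(n)$ positions lie in the remainder or in segments crossing a passage boundary. Every other segment has the law of a length-$\ell$ stretch of one of finitely many sources. The corrections $w$ in (6) total at most $wn/\ell=o(n)$. Lemma 3 therefore gives

$$\mathbb E\{\Gamma_n-L^*(R)\}_+=o(n). \tag{7}$$

*Step 2: Construct an indistinguishable labeling.* By Lemma 2, each source has an ergodic explanation whose cost is at most its capacity plus $\varepsilon/2$. Draw the passages independently from these explanations. The resulting $(X,Y,R)$ has exactly the law in the theorem. Moreover, $(X,Y,\xi)$ satisfies Assumption 1, which is preserved by restriction to an interval and by independent concatenation.

By the $L^1$ ergodic theorem, for each $\delta>0$ there is a constant $A_\delta$ such that the covered selected count in passage $i$ differs from $n_i$ times its cost by at most $\delta n_i+A_\delta$ in expectation. This constant absorbs short passages and the fewer than $w$ positions affected by the passage's end. Since $s=o(n)$ and $\delta$ is arbitrary,

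$$\Pr\{c_w(R)>\Gamma_n+\varepsilon n\}\to0 .$$

*Step 3: Apply validity to that labeling.* The event in (1) covers every set, including the random set $R$. Thus

$$\Pr\{L(R)>\Gamma_n+\varepsilon n\}\le\alpha+o(1).$$

The left side depends only on the law of $(X,Y,R)$, which proves (ii). Applying the same inequality to $L^*$ at level $\alpha/n$ and combining it with (7) proves (i). ∎

### A.2 Monotone sources

**Proof of Theorem 2.** Put $I=\{0,\dots,w-1\}$ and $\mathcal F=\sigma(X,Y_{I^c})$. Given $\mathcal F$, the vector $Y_I$ has density

$$f(y)=\mathbb E\Big[\prod_{i\in I}h_i(y_i)\,\Big|\,\mathcal F\Big].$$

Let $f_0=\mathbb E[\prod_{i\in I}b_i\mid\mathcal F]$. Bayes' formula gives $\lambda_w=f_0/f(Y_I)$.

*Step 1: Bound the posterior probability of a null window.* Take any explanation, and let $E=\{\xi_i=0\text{ for all }i\in I\}$ and $a=\Pr(E\mid\mathcal F)$. By Assumption 1,

$$\Pr(E,\,Y_I\in dy\mid\mathcal F)=a\,dy .$$

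Integrating over $(0,\delta)^w$ gives

$$a\le\mathbb E\Big[\prod_{i\in I}\frac1\delta\int_0^\delta h_i\ \Big|\ \mathcal F\Big].$$

Each factor is at most one and decreases to $b_i$ as $\delta\downarrow0$. Hence $a\le f_0$, and

$$\Pr(E\mid X,Y)=a/f(Y_I)\le\lambda_w .$$

It follows that $\Pr(R_0=1,E^c\mid X,Y)\ge(\rho-\lambda_w)_+$. Taking expectations proves the lower bound in (3).

*Step 2: Construct a labeling that attains this probability.* Given $(X,h,Y)$, set $\xi_j=0$ independently with probability $b_j/h_j(Y_j)$. Given $(X,h)$, the pairs $(\xi_j,Y_j)$ are then independent, and

$$\Pr(\xi_j=0,\,Y_j\in dy\mid X,h)=b_j\,dy .$$

Thus Assumption 1 holds, and $\Pr(E\mid X,Y)=\lambda_w$. Draw $R$ from its conditional law given $(X,Y)$, conditionally independently of $\xi$. This gives a stationary explanation of cost $\mathbb E[\rho(1-\lambda_w)]$, which is the upper bound.

*Step 3: Identify the equality cases.* The two bounds agree when $\rho\in\{0,1\}$. Since $\mathbb E\lambda_w=\mathbb E\prod_{i\in I}b_i$, Equation (4) follows.

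In the i.i.d. case with $w=1$, both $\rho$ and $\lambda_1$ are functions of $(X_0,Y_0)$. Keep the law of $(X,Y,\xi)$ from Step 2. Independently at each position, couple $R_j$ and $\xi_j$ given $(X_j,Y_j)$ so that both equal one as rarely as possible. The resulting explanation has cost $\mathbb E(\rho-\lambda_1)_+$. ∎

**Proof of Proposition 1.** Write $\sigma_j=\operatorname{sign}(Y_j-1/2)$.

(a) Given $(X,h,Y)$, label the positions independently. Set $\xi_j=0$ if $Y_j\le1/2$. Otherwise set $\xi_j=0$ with probability $h_j(1-Y_j)/h_j(Y_j)$. Given $(X,h,\xi)$, the pivots are independent, and a null pivot has density proportional to $h_j(\min\{y,1-y\})$. This density is symmetric, so $L([n])\le\sum_j\xi_j$ with probability at least $1-\alpha$.

Given $(X,h)$, the variables $\xi_j-\sigma_j$ are independent, bounded and centered. Hence $\sum_j\xi_j=\sum_j\sigma_j+O_P(\sqrt n)$, and the ergodic theorem gives the claim.

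(b) Group the positions into consecutive pairs with a uniformly random phase, and let $X_j$ indicate the first member of a pair. Independently, each pair is watermarked with probability $1/5$, in which case its pivots are independent with density $2y$. Otherwise both are null. The reader selects one member of each pair by an independent fair coin. This is a monotone source, and

$$\mathbb E[X_0\sigma_0\sigma_1]=\tfrac12\cdot\tfrac15\cdot\big(\tfrac12\big)^2=\tfrac1{40}.$$

In any explanation, $\sigma_0\sigma_1$ has conditional mean zero when either position is null. Therefore $\mathbb E[X_0\xi_0\xi_1]\ge1/40$. By stationarity,

$$\mathbb E[R_0\xi_0]=\mathbb E[X_0(R_0\xi_0+R_1\xi_1)]\ge1/40 .$$

Now use the true labels. With probability at least $1-\alpha$, the reference-family bound is at most the positive part of

$$\max_i\sum_{j\in S_i}(\xi_j+R_j-1).$$

The likelihood ratio of a pair is at most 4 and its prior odds are $1/4$, so $\Pr(\xi_j=1\mid X,Y)\le1/2$. Given $(X,Y)$, each displayed sum thus has nonpositive mean and consists of independent bounded contributions from the pairs. By Hoeffding's inequality, it exceeds $\varepsilon n$ with probability at most $e^{-c\varepsilon^2n}$ for an absolute constant $c>0$. A union bound over the $e^{o(n)}$ sets finishes the proof. ∎

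### A.3 Finite-length bounds

Write $H(y)=\prod_ih(y_i)$ for the density of $\mu$. For $t\ge1$, we have $1/t\le\varphi(t)\le2$.

**Lemma 4 (Volume of a likelihood sublevel set).** *For $t\ge1$,*

$$U\{H\le4\varphi(t)\}\ge\frac1{4t\varphi(t)} .$$

*Proof.* Write $\varphi=\varphi(t)$, and choose $A$ with $\mu(A)+1/t\le2\varphi U(A)$. Then $U(A)\ge1/(2t\varphi)$, while

$$U(A\cap\{H>4\varphi\})\le\mu(A)/(4\varphi)\le U(A)/2 .$$

Subtracting gives the result. ∎

**Proof of Theorem 3.**

*Step 1: Validity.* Condition on the labels, and fix $J$ and $A$. Let $F$ be the number of uncovered positions in $J$, put $x=FU(A)$, and let $N\le N_J(A)$ count those whose window lies in $A$. These windows are entirely null, and they are disjoint within each residue class modulo $w$. Applying Hölder's inequality across the classes, as in Janson (2004), gives for $\theta>0$

$$\mathbb Ee^{-\theta N}\le\exp\{x(e^{-w\theta}-1)/w\}\le\exp\{x(-\theta+w\theta^2/2)\}.$$

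Optimizing Markov's inequality yields

$$\Pr\{N<x-\sqrt{2\Lambda x}\}\le e^{-\Lambda/w}=\frac{\alpha}{n^2|\mathcal A|}.$$

Outside this event, $\sqrt x\le\sqrt{N+\Lambda/2}+\sqrt{\Lambda/2}$. With probability at least $1-\alpha$, every interval $J$ therefore contains at most $u(J)$ uncovered positions. This implies (1).

*Step 2: The family $\mathcal A$ contains a nearly optimal region.* Let $1\le t\le n$, $\varphi=\varphi(t)$ and $z=\lceil w\log(4\varphi)\rceil+w$. Then $-B\le z\le K$. Define

$$g_0(y)=\begin{cases}\max\{\lceil w\log h(y)\rceil,-K\},&h(y)\le n^4,\\ \infty,&h(y)>n^4.\end{cases}$$

The finite values of $g_0$ are at most $B$. If $\sum_ig_0(y_i)\le z$, then $H(y)\le4e^2\varphi$.

Conversely, suppose that $H(y)\le4\varphi$ and all $g_0(y_i)$ are finite. If some term equals $-K$, their sum is at most $-K+(w-1)B\le z$. Otherwise rounding adds at most $w$ to $w\log H(y)$, and the sum is again at most $z$.

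Move each jump of $g_0$ left to the grid. This gives an allowed function $g$ with $g\ge g_0$ almost everywhere. There are at most $3K$ jumps, so $g$ and $g_0$ differ on a set of length at most $3/(100nw)$. The set $\{h>n^4\}$ has length at most $n^{-4}$. For $A=\{\sum_ig(y_i)\le z\}$, Lemma 4 gives

$$U(A)\ge\frac1{4t\varphi}-\frac w{n^4}-\frac3{100n}\ge\frac1{8t\varphi}.$$

The last inequality holds because the subtracted terms total at most $1/(16n)\le1/(8t\varphi)$. Since $\mu(A)\le4e^2\varphi U(A)$,

$$\frac{\mu(A)+1/t}{U(A)}\le(4e^2+8)\varphi\le38\varphi . \tag{8}$$

*Step 3: Proof of (a).* If $n<\Lambda$, then $\varphi(n/\Lambda)>1$ and the claim is immediate. Otherwise use (8) with $t=n/\Lambda$. By (5),

$$D\le u([n'])\le\frac{2N_{[n']}(A)+2\Lambda}{U(A)} .$$

Since $\mathbb EN_{[n']}(A)\le n\mu(A)$, we obtain $\mathbb ED\le76\,n\,\varphi(n/\Lambda)$.

*Step 4: Proof of (b).* Put $\pi=\beta\varphi(m)\le1$. The definition of $\varphi$ gives $\pi U(A)\le\mu(A)+\beta/m$ for every Borel set $A$. Hence

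$$\tau:=\int(\pi-H)_+\,dU\le\beta/m .$$

Split the first $mw$ positions into $m$ blocks. Independently for each block, with probability $\pi$ label the block null and draw its pivots from $U$. Otherwise label it as signal and draw its pivots from the density $(H-\pi)_+/(1-\pi+\tau)$. Label any remaining positions as signals, with independent pivots of density $h$. This law satisfies Assumption 1.

The marginal density of a block is at most $\pi+(H-\pi)_+=H+(\pi-H)_+$, so its total variation distance from $\mu$ is at most $\tau$. The law of all pivots is therefore within $m\tau\le\beta$ of the i.i.d. law.

The first position of each null block is uncovered and belongs to $[n']$. By Chernoff's inequality, there are at least $m\pi/2$ null blocks with probability at least $1-e^{-m\pi/8}$. Validity then gives $D\ge m\pi/2$ with probability at least $1-\alpha-e^{-m\pi/8}$ under the constructed law. Returning to the i.i.d. law changes this probability by at most $\beta$. ∎

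**Proof of Corollary 1.**

(a) Here $h(y)=(-\log y)^{\nu-1}/\Gamma(\nu)$. Taking $A=(0,t^{-1/(2w)})^w$ gives

$$\varphi(t)\le h(t^{-1/(2w)})^w+t^{-1/2}.$$

By Lemma 4, the set $\{H\le4\varphi(t)\}$ has volume at least $1/(8t)$. It therefore contains a point whose coordinates all exceed $1/(16wt)$, and so $4\varphi(t)\ge h(1/(16wt))^w$. Thus $\varphi(t)\asymp(\log t)^{-w(1-\nu)}$, and the claim follows from Theorem 3.

(b) We show that $\varphi(t)=n^{\gamma-1+o(1)}$ whenever $t=n^{1+o(1)}$. For $\theta>0$ with $\psi(\theta)<\infty$, Lemma 4 and Markov's inequality give

$$\frac1{4t\varphi(t)}\le\{4\varphi(t)\}^\theta e^{w\psi(\theta)} .$$

Taking logarithms and optimizing over $\theta$ shows that $\varphi(t)\ge n^{\gamma-1-o(1)}$. The case $\theta=0$ is covered by $\varphi(t)\ge1/t$.

For the reverse inequality, we use Cramér's theorem in the following form (Cerf and Petit, 2011). For i.i.d. real variables $T_i$ and any real $a$,

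$$\frac1w\log\Pr\Big(\sum_{i\le w}T_i\ge wa\Big)\to-\sup_{\theta\ge0}\{\theta a-\log\mathbb Ee^{\theta T_1}\}.$$

Apply it under $U$ to $T_i=-\log h(y_i)$ with $a=(1-\gamma)/\kappa$. The definition of $\gamma$ gives $\theta a-\psi(\theta)\le\gamma/\kappa$ for all $\theta\ge0$. Hence $A=\{H\le e^{-wa}\}$ has $U(A)\ge n^{-\gamma-o(1)}$, and

$$\varphi(t)\le e^{-wa}+\frac1{tU(A)}\le n^{\gamma-1+o(1)} .$$

Theorem 3 with $\beta=1/\log n$ now gives both bounds on $D$. By convexity, $\psi(\theta)/\theta$ decreases to $\Delta$ as $\theta\downarrow0$. Thus $\gamma>0$ exactly when $\kappa\Delta<1$.

Finally, suppose $\kappa\Delta>1+\delta$ for some $\delta>0$. Report $L(R)=|R\cap[n']|$ if every window has $H>n^{-1-\delta}$, and report zero otherwise. An error requires the window of the first uncovered position in $[n']$ to pass this check. That window is uniform, so by the law of large numbers it passes with probability tending to zero. The procedure is therefore valid for all large $n$. Under i.i.d. pivots with density $h$, each window fails with probability $\mu\{H\le n^{-1-\delta}\}\le n^{-1-\delta}$. Hence $\Pr(D=0)\ge1-n^{-\delta}$. ∎
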